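# On the Exact Returns of Width for Continual Learning beyond Lazy Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Wider networks often forget less, and this is usually explained by their training being lazier. We determine the forgetting curve of deep nonlinear networks whose training is not lazy. We use the protocol of Guha and Lakshman (2024), in which each task activates a random fraction $\alpha$ of the $W$ neurons in every layer and has its own input and output layers. Our setting has sparse masks, smooth bounded odd activations, and a bounded number of clipped, spectrally capped SGD or Adam steps per task, scaled for maximal feature learning. We prove that a stream of $\Theta(W/\alpha)$ tasks acts on a typical earlier task by rescaling each layer and adding independent Gaussian noise. The scale and the noise follow an explicit recursion in two statistics of single-task training, one of which is the distance from initialization. The same recursion determines how well late tasks are learned. It gives a forgetting rate of $\alpha t/W$ after $t$ tasks, which is sharp.

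## 1 Introduction

A network trained on one task after another tends to lose what it learned first (McCloskey and Cohen, 1989). Widening the network often softens this *catastrophic forgetting* (Mirzadeh et al., 2022). It is natural to ask how much a given width buys.

Guha and Lakshman (2024) pose this question for deep feed-forward networks with random row-wise sparsity. They bound the change in an old task's output after $t$ further tasks by a multiple of $tW^{-\beta}\alpha^{(1-2\beta)/2}$. The exponent $\beta>0$ is assumed: it is the rate at which a task's relative weight displacement decays with width. Among their limitations they list this assumption and the lack of an exact prediction for the error. Later work has reinforced the view that width helps through laziness. The finite-width guarantees of Taheri et al. (2025) hold in the kernel regime, and Graldi et al. (2025) find that width stops helping dense networks that keep learning features.

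We compute the error itself, without laziness. In our setting each task can move the weights it uses by an amount comparable to their spectral norm. Over the stream, each shared weight is rewritten a diverging number of times. Every update depends nonlinearly on what all earlier tasks have written. Even so, the combined effect on an old task is described by two numbers per layer.

**Contributions.**

1. We prove an asymptotically exact law of forgetting, with an explicit error bound. It holds at every fixed depth, for arbitrary bounded datasets, over $\Theta(W/\alpha)$ tasks.
2. We prove a matching law of plasticity. Each task is learned as if from a fresh Gaussian initialization, whose variance we compute.
3. We deduce the sharp rate $\alpha t/W$. With $k=\alpha W$ active neurons per layer, memory lasts for order $W^2/k$ tasks. This is $k$ times the number that fit if every task has its own disjoint block of weights.

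## 2 Related Works

### 2.1 Continual Learning

Masse et al. (2018) use random task masks to reduce forgetting, and Hiratani (2024) analyzes them in a linear model. Cheung et al. (2019) store many tasks in one network through random keys. They compute the retrieval noise for fixed weight vectors and ask how many models can be stored. Describing later memories as decay plus noise goes back to palimpsest models with prescribed synaptic rules (Mézard et al., 1986; Amit and Fusi, 1994). We derive that description for backpropagation in a deep network. The resulting operation has the form of the shrink-and-perturb step that Ash and Adams (2020) apply deliberately, although our scale factor may exceed one.

Schliserman et al. (2026) study a different question for deep networks, namely convergence under repeated tasks.

### 2.2 Wide Networks

Doan et al. (2021) and Karakida and Akaho (2022) compute forgetting for a fixed tangent kernel. With feature learning, Lee et al. (2021) and Marchetta et al. (2026) treat two tasks in shallow teacher–student models. Graldi et al. (2025) derive mean-field equations for a fixed number of tasks and a shared input layer. Shan et al. (2024) analyze a Gibbs model of deep networks by statistical mechanics. To our knowledge, no earlier theorem gives the forgetting curve of a deep feature-learning network when the number of tasks grows with the width.

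Our scaling, and the description of training as a short program, follow Yang and Hu (2021) and Yang and Littwin (2023). The proof borrows the coupling approach to propagation of chaos (Sznitman, 1991), the cavity method, Gaussian Stein kernels (Chatterjee, 2009; Nourdin and Peccati, 2009), and the submatrix sampling argument of Rudelson and Vershynin (2007).

## 3 Preliminary

### 3.1 Notation

The network has hidden layers $0,\dots,L$ of $W$ neurons each, where $L\ge1$. A task uses $k=\alpha W$ neurons in each layer. Put

$$\rho=\frac{\alpha}{W}=\frac{\alpha^2}{k},\qquad \varepsilon=\alpha+\frac1k .$$

An *array of side $N$* is a tuple $X=(X^1,\dots,X^L)$ of $N\times N$ matrices, where $X^l$ maps layer $l-1$ to layer $l$. We write $e$ for a position in an array. The norm $\|\cdot\|$ is always Euclidean or Frobenius, and

$$\|X\|_{\rm op}=\max_l\|X^l\|_{\rm op},\qquad \|X\|_\circ^2=\frac{k}{N^2}\|X\|^2 .$$

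Vectors in $\mathbb R^L$ multiply arrays, and each other, layer by layer. The symbol $G_v$ denotes an array with independent $N(0,v^l/k)$ entries in layer $l$.

A *mask* selects in each hidden layer, independently, a uniformly random ordered list of distinct neurons. The lists have length $k$ unless stated otherwise. We identify a mask with its restriction operator $P$, so that $P^*$ pads with zeros. We write $e\in P$ if both endpoints of $e$ are selected. For a mask of any size, $\mathbb E\|PX\|_\circ^2=\|X\|_\circ^2$.

### 3.2 Problem Setup

Let $B$ be an array of side $k$, and let $\theta=(U,w)\in\mathbb R^{k\times d}\times\mathbb R^k$ be a pair of private layers. Define

$$h^0=\phi(Ux),\qquad h^l=\phi(B^lh^{l-1}),\qquad f(x;B,\theta)=\tfrac1k\,w^\top h^L .$$

The activation $\phi$ is odd, smooth and bounded, with bounded derivatives. Examples are $\tanh$, $\mathrm{erf}$ and $\sin$.

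Let $A_t$, of side $W$, be the shared weights after task $t$. Task $s$ keeps its mask $P_s$ and its trained private layers $\theta_s$. Its prediction at time $t\ge s$ is

$$f_{s,t}(x)=f(x;P_sA_t,\theta_s).$$

The continual learning error is $|f_{s,t}(x)-f_{s,s}(x)|$. This follows the protocol of Guha and Lakshman, with masks of exact size in place of Bernoulli masks.

### 3.3 Training Setup

Each task draws a mask and a standard Gaussian *key* $\omega\in\mathbb R^{k\times(d+1)}$, which initializes its private layers. All masks and keys are independent. The data and the optimizer of a task together form a training rule. The rules are fixed in advance and may differ between tasks.

**Definition 3.1.** Fix $K\ge1$. A map is *regular* if it is odd and $C^2$, and its first and second derivatives have norm at most $K$ as multilinear maps on Euclidean space. A *signal* is a vector whose entries lie in $[-K,K]$ for all $B$ and $\omega$.

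An *admissible rule* computes at most $K$ vectors in $\mathbb R^k$ from $(B,\omega)$. Each is one of the following:

- a column of $\omega$;
- a regular function of the earlier vectors;
- $B^lu$ or $(B^l)^\top u$, for an earlier signal $u$.

The rule returns private layers whose columns are computed vectors, with $w$ a signal. For each $l$ it also returns an update

$$\Psi^l=\frac1k\sum_pc_p\,u_p\,u_p'^{\top},\qquad\sum_p|c_p|\le K .$$

The $c_p$ are constants, and the $u_p,u'_p$ are signals that are regular functions of the computed vectors. The sum may be countable.

For the main example, let $\chi$ be a smooth odd clipping function that is bounded together with its derivatives. Initialize $U$ with the first $d$ columns of $\omega$, and $w$ with $\chi$ of the last column. Writing $z^l$ for the preactivations, backpropagate

$$g^L=\phi'(z^L)\odot w,\qquad g^{l-1}=\phi'(z^{l-1})\odot\chi\big((B^l)^\top g^l\big).$$

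In the maximal update scaling, an SGD step on the loss $\ell$ is

$$B^l\leftarrow B^l-\tfrac{\eta_l}{k}\,\ell'\,g^l(h^{l-1})^\top,\qquad U\leftarrow U-\eta_U\ell' g^0x^\top,\qquad w\leftarrow w-\eta_w\ell'h^L .$$

Adam applies its entrywise normalization to $\ell'g^l(h^{l-1})^\top$, $\ell'g^0x^\top$ and $\ell'h^L$, with a fixed positive constant under the square root.

**Proposition 3.2.** *Use the squared or logistic loss and a fixed batch schedule. If the inputs, labels, learning rates, batch size and number of steps are bounded, then SGD and Adam are admissible, with $K$ independent of $k$.*

The choice $\eta_U=\eta_w=0$ is allowed. All learning then takes place in the shared weights.

We add one safeguard. Let $\Pi$ cap all singular values at a constant $\Lambda$. We write $\Psi_t(B,\omega)$ and $\theta_t(B,\omega)$ for the outputs of rule $t$ when it is started from $\Pi B$. For fixed $v_0\in(0,\infty)^L$, the *stream* is

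$$A_0=G_{v_0},\qquad A_t=A_{t-1}+P_t^*\,\Psi_t(P_tA_{t-1},\omega_t),$$

with $A_0$ independent of the masks and keys. The cap is used only to compute updates. Stored weights and predictions are never capped.

## 4 Theoretical Analysis

### 4.1 Main Theorem

The law refers only to single tasks trained in a dense network of width $k$. Given $v_{t-1}$, let $G=G_{v_{t-1}}$ have side $k$, and define

$$b_t^l=\frac{\mathbb E\langle\Psi_t^l(G,\omega),G^l\rangle}{v_{t-1}^l},\qquad D_t^l=\mathbb E\|\Psi_t^l(G,\omega)\|^2,\qquad v_t=(1+\rho b_t)^2v_{t-1}+\rho D_t. \tag{1}$$

Thus $D_t$ is the mean squared distance from initialization, and $b_t$ measures the alignment of the update with the initialization. Set

$$r_{s,t}=\prod_{s<j\le t}(1+\rho b_j),\qquad \sigma^2_{s,t}=v_t-r_{s,t}^2v_s=\rho\sum_{s<j\le t}r_{j,t}^2D_j. \tag{2}$$

Now train task $s$ alone from $G=G_{v_{s-1}}$. Rescale the result by $r_{s,t}$ and add independent noise $G'=G_{\sigma^2_{s,t}}$. The expected output is

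$$F_{s,t}(x)=\mathbb E\,f\Big(x;\ r_{s,t}\big(G+\Psi_s(G,\omega)\big)+G',\ \theta_s(G,\omega)\Big). \tag{3}$$

**Theorem 4.1.** *Fix $\tau>0$. Put $\bar v=(1+\max_lv_0^l)e^{7K^6\tau}$ and fix any $\Lambda\ge2\sqrt{\bar v}+3$. There is a constant $C$, depending only on $L,d,K,\phi,v_0,\tau,\Lambda$, with the following property. Suppose $\varepsilon\le1/C$ and $T\le\tau W/\alpha$, and let*

$$\mathrm{Err}=C(\log W)^C\,\varepsilon^{1/(24(L+2))}.$$

*For any admissible rules and any test inputs with $\|x_s\|\le1$:*

*(i) (Plasticity.) For every $s\le T$,*
$$\mathbb E\,|f_{s,s}(x_s)-F_{s,s}(x_s)|\le\mathrm{Err}.$$

*(ii) (Forgetting.)*
$$\frac{\alpha}{W}\sum_{s=1}^T\mathbb E\,|f_{s,T}(x_s)-F_{s,T}(x_s)|\le\mathrm{Err}.$$

*(iii) (No cap.) If $\rho T\le1/(C\log^4W)$ and $\varepsilon\le1/(C\log^2W)$, then with probability at least $1-W^{-3}$ the cap never acts. In this range, (i) and (ii) also hold for the uncapped stream.*

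If $\alpha=W^{-a}$ for any $0<a<1$, then $\mathrm{Err}$ decays polynomially in $W$. When $T\asymp W/\alpha$, the left side of (ii) is comparable to an average over tasks. The deterministic formula (3) therefore predicts the final output on all but a vanishing fraction of the tasks.

For identical rules, (1) discretizes the equation $\dot v=2b(v)v+D(v)$ in the time variable $\alpha t/W$. Doubling $W$ at fixed $k$ leaves this equation unchanged and multiplies the time scale by four.

### 4.2 Proof Sketch

We first show that a single task favors no direction in the shared weights. We then show that the weights follow a discrete Ornstein–Uhlenbeck process. Finally we transfer this description to the weights that an old task has trained. Complete proofs are in the appendix.

From here on, $C$ denotes constants as in Theorem 4.1, and $\lambda$ denotes quantities of the form $C(\log W)^C$. Both may change between lines. All times are at most $T$. We may assume $k\ge\log^2W$. Otherwise (i) and (ii) hold because outputs are bounded, and the hypothesis of (iii) fails.

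#### 4.2.1 The Effect of a Single Task

Define
$$M_t(B)=k\,\mathbb E_\omega\Psi_t(B,\omega),\qquad V_t(B)_e=k^2\,\mathrm{Var}_\omega\Psi_t(B,\omega)_e.$$

**Lemma 4.2.** *Let $u$ be a computed vector, or one of the $u_p,u'_p$, in a capped admissible rule. For all arrays $B,B',X$ of side $k$, with expectations over $\omega$:*

*(a) $u$ is $C$-Lipschitz in $\omega$, and $\mathbb E\,uu^\top\preceq CI$.*

*(b) $\mathbb E\|u(B)-u(B')\|^2\le C\|B-B'\|^2$, and always $\|u(B)-u(B')\|\le C\sqrt k\,\|B-B'\|$.*

*(c) $\Psi^l$ has nuclear norm at most $K^3$. The restriction of $\Psi(B)-\Psi(B')$ to fixed sets of at most $\nu$ neurons per layer has mean squared norm at most $C\nu k^{-2}\|B-B'\|^2$.*

*(d) $\|M(B)\|_{\rm op}\le C$, $\ \|M(B)-M(B')\|\le C\|B-B'\|$, and $\mathrm{Var}\langle X,\Psi\rangle\le C\|X\|^2/k^2$.*

*The constants grow polynomially with $\Lambda$.*

Let $\varphi$ map arrays of side $k$ to arrays of side $k$. Its *mask average* at an array $X$ of any larger side is
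$$\bar\varphi(X)_e=\mathbb E_P\big[(P^*\varphi(PX))_e\mid e\in P\big].$$
The update $\Delta_t(A)=P_t^*\Psi_t(P_tA,\omega_t)$ has mean $\rho\bar M_t(A)$. Define the noise and the residual drift by

$$Z_t(A)=\Delta_t(A)-\rho\bar M_t(A),\qquad\mathcal N_t(A)=\bar M_t(A)-b_tA .$$

Unrolling the stream gives

$$A_t=r_{s,t}A_s+\sum_{s<j\le t}r_{j,t}Z_j(A_{j-1})+\rho\sum_{s<j\le t}r_{j,t}\,\mathcal N_j(A_{j-1}). \tag{4}$$

**Lemma 4.3.**

*(a) In every layer, $0<v_t\le\bar v$ and $|b_t|,D_t,r_{s,t}\le C$.*

*(b) $\bar M_t$ is $C$-Lipschitz on arrays of any side, and $\mathbb E\|Z_t(A)-Z_t(A')\|^2\le C\rho\|A-A'\|^2$.*

*(c) $\mathbb E\|A_t-A_s\|_\circ^2\le C\rho(t-s)$. If two streams differ only by resampling masks and keys within $m$ consecutive tasks, then $\mathbb E\|A_t-A'_t\|_\circ^2\le C\rho m$ for all $t$.*

**Lemma 4.4.** *Let $P$ be a mask independent of the stream. With probability at least $1-2W^{-6}$,*
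$$\|PA_t\|_{\rm op}\le2\sqrt{\bar v}+1+C\log^2W\,\big(\sqrt{\rho t}+\varepsilon\big).$$

#### 4.2.2 The Law of the Shared Weights

We observe the stream through an independent mask $Q$ of intermediate size $n=\lceil\sqrt{kW}\,\rceil$. Put $\kappa=\sqrt\varepsilon$, so that $k/n$, $n/W$ and $1/k$ are all at most $2\kappa$.

Since $n\gg k$, a block of side $n$ contains many task-sized blocks with little overlap. Averaging over them makes the drift linear and the noise level constant.

**Lemma 4.5.** *Let $A$ be a random array of side $W$, independent of $Q$. Suppose that $\mathbb E\|QA-G\|_\circ^2\le\zeta$ for some $G$ distributed as $G_{v_{t-1}}$. Then*
$$\mathbb E\|\mathcal N_t(A)\|_\circ^2+\frac1{W^2}\sum_e\mathbb E\Big(\sqrt{\bar V_t(A)_e}-\sqrt{D_t^{l(e)}}\Big)^2\le C(\zeta+\sqrt\kappa),$$
*where $l(e)$ is the layer of $e$.*

Since $n\ll W$, each task touches only a small part of the block. This makes the accumulated noise Gaussian.

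**Lemma 4.6.** *Fix $A$, $Q$, a set of at most $1/\rho$ tasks $j$, and layerwise coefficients $|r_j|\le C$. The array*
$$S=\sum_jr_j\,QP_j^*\big(\Psi_j(P_jA,\omega_j)-M_j(P_jA)/k\big)$$
*can be coupled to a centered Gaussian array $\Gamma$ so that $\mathbb E\|S-\Gamma\|_\circ^2\le C\kappa^{1/3}$. The entries of $\Gamma$ are independent, with variances $\frac\rho k\sum_jr_j^2\,(Q\bar V_j(A))_e$.*

Alternating the two lemmas over short intervals gives the law of the weights.

**Proposition 4.7.** *Let $s\le t$, and let $P$ be a mask independent of the stream. There is a coupling with independent arrays $G=G_{v_s}$ and $G'=G_{\sigma^2_{s,t}}$ such that*
$$\mathbb E\|PA_s-G\|_\circ^2+\mathbb E\|PA_t-r_{s,t}G-G'\|_\circ^2\le C\kappa^{1/6}.$$
*Moreover, $\mathbb E\|\mathcal N_t(A_{t-1})\|_\circ^2\le C\kappa^{1/6}$ for $t\ge1$.*

#### 4.2.3 From Weights to Memories

Proposition 4.7 does not yet describe an old task. That task's update has $\|\Psi_s\|_\circ=O(k^{-1/2})$, so the error term could in principle erase it entirely.

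The key observation is that one small error cannot erase many tasks at once. The feature vectors of different tasks are spread nearly evenly over $\mathbb R^W$. An error of small norm therefore has a small effect on most of them, however it depends on them. We apply this to the residual drift in (4), and we control the other terms by resampling the old task.

### 4.3 The Returns of Width

**Corollary 4.8.** *For $\|x\|\le1$, we have $|F_{s,t}(x)-F_{s,s}(x)|\le C\alpha(t-s)/W$. Consequently,*
$$\frac1T\sum_{s\le T}\mathbb E|f_{s,T}(x_s)-f_{s,s}(x_s)|\le C\,\frac{\alpha T}{W}+\Big(1+\frac1{\rho T}\Big)\mathrm{Err}.$$

The following example attains this rate and has a closed-form curve.

**Example 4.9.** Take $L=d=1$ and $\phi=\sin$. Freeze the private layers, with $\mathbb Ew_i^2=1$. Task $t$ takes one SGD step of size $\eta$ on the loss $-y_tf(1)$, where the labels $y_t=\pm1$ are arbitrary. Let $q=\mathbb E\sin^2N(0,1)$, and assume $0<\eta q\sup|\chi|<\pi$.

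The update is $\Psi=\frac{\eta y_t}{k}(w\odot\cos z^1)(h^0)^\top$. It is odd in $w$, so $b_t=0$. Since $\|h^0\|^2/k$ has mean $q$ and variance $O(1/k)$, the following hold up to $O(k^{-1/2})$:

$$D_t=\tfrac12\eta^2q\,(1+e^{-2qv_{t-1}}),\qquad F_{s,t}(1)=e^{-q(v_t-v_s)/2}F_{s,s}(1),$$
$$y_sF_{s,s}(1)=\mathbb E\big[w_1\cos z\,\sin(\eta q\,w_1\cos z)\big],\qquad z\sim N(0,qv_{s-1}).$$

The last quantity is bounded away from zero. The substitution $\psi=e^{2qv}$ turns the equation for $v$ into $\dot\psi=\eta^2q^2(\psi+1)$. The discretization error is $O(\rho)$, so

$$\frac{F_{s,t}(1)}{F_{s,s}(1)}=\left(\frac{\psi(\alpha s/W)}{\psi(\alpha t/W)}\right)^{1/4}+O(k^{-1/2}),\qquad \psi(y)=(1+e^{2qv_0})e^{\eta^2q^2y}-1 .$$

Here $D_t$ is of order one, and so is the change that a task makes to a typical preactivation. Training is not lazy, yet memory lasts for order $W/\alpha$ tasks.

## 5 Discussion

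Guha and Lakshman identified distance from initialization and noise stability as quantities that control forgetting. Both have an exact role in Theorem 4.1. The squared distance from initialization is the diffusion coefficient of the shared weights. Forgetting is the response of a singly trained network to that diffusion and to a layerwise rescaling. Width sets the time scale, and the distance need not shrink for width to help.

**Limitations.** The law is asymptotic in $\alpha\to0$ and $k\to\infty$, so it does not cover dense networks. It also does not cover ReLU activations or shared input and output layers. The number of steps per task is bounded, and the backward pass is clipped. We prove that the cap is inactive only for the first $W/(C\alpha\log^4W)$ tasks. Part (ii) describes most tasks and need not describe a prescribed one. The error exponent is not optimized, and we report no experiments.

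## Appendix A: Proofs

### A.1 Standard Tools

**Gaussian facts.** Let $\omega,\omega'$ be independent standard Gaussian vectors, and put $\omega_y=y\omega+\sqrt{1-y^2}\,\omega'$. For Lipschitz $g$ and $\tilde g$,
$$\mathrm{Cov}\big(g(\omega),\tilde g(\omega)\big)=\int_0^1\mathbb E\langle\nabla g(\omega_y),\nabla\tilde g(\omega)\rangle\,dy .$$
This implies the Poincaré inequality $\mathrm{Var}\,g\le\mathbb E\|\nabla g\|^2$. A $k\times k$ matrix $G$ with independent $N(0,v/k)$ entries satisfies $\mathbb E\|G\|_{\rm op}\le2\sqrt v$ and $\Pr(\|G\|_{\rm op}>2\sqrt v+1)\le e^{-k/(2v)}$.

**Stein bound** (Ledoux et al., 2015, Proposition 3.1). Call a random matrix $\mathcal T$ a *Stein kernel* for a centered random vector $\xi$ if $\mathbb E[\xi g(\xi)]=\mathbb E[\mathcal T\nabla g(\xi)]$ for all smooth test functions $g$. If $\xi$ has a density, it can be coupled to a standard Gaussian vector with mean squared distance at most $\mathbb E\|\mathcal T-I\|^2$.

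**Matrix Chernoff** (Tropp, 2012, Theorem 1.1; 2011b, Theorem 2.2). Let $Y$ be a sum of positive semidefinite $m\times m$ matrices, each of operator norm at most $R$. Suppose they are independent, or are sampled without replacement from a finite family. Then $\Pr(\|Y\|_{\rm op}\ge y)\le m\,2^{-y/R}$ for $y\ge6\|\mathbb EY\|_{\rm op}$.

**Matrix Freedman** (Tropp, 2011a, Corollary 1.3). Let $Y$ be a sum of $m\times m'$ martingale differences, each of operator norm at most $R$. Suppose both predictable quadratic variations have operator norm at most $\varsigma^2$. Then
$$\Pr(\|Y\|_{\rm op}\ge y)\le(m+m')\exp\Big(\frac{-y^2/2}{\varsigma^2+Ry/3}\Big).$$

### A.2 Proof of Proposition 3.2

By induction on the steps, the activations, the backpropagated vectors and $w$ have bounded entries. So $f$ and $\ell'$ are bounded too.

For both optimizers, the accumulated change in $B^l_{ii'}$ has the form $k^{-1}\psi(\mathbf g_i,\mathbf h_{i'})$. Here $\mathbf g_i$ lists the past values of $\ell'g_i^l$, and $\mathbf h_{i'}$ lists those of $h^{l-1}_{i'}$. The function $\psi$ is smooth and odd in each of its two arguments. The product of the current weights with a signal $u$ is therefore the initial $B^lu$ plus the vector with entries $k^{-1}\sum_{i'}\psi(\mathbf g_i,\mathbf h_{i'})u_{i'}$. The transpose is similar.

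Apart from products with the initial matrices, every operation is thus an odd map of the form
$$R(X)_i=\varphi\Big(X_i,\ \frac1k\sum_{i'}\tilde\varphi(X_i,X_{i'})\Big),$$
where $X_i$ lists the $i$th entries of the earlier vectors. After even cutoffs outside the range of the bounded quantities, $\varphi$ and $\tilde\varphi$ have bounded first and second derivatives. In a direction $Y$, the first derivative of $R_i$ is $O(\|Y_i\|+\|Y\|/\sqrt k)$, and the second is $O(\|Y_i\|^2+\|Y\|^2/k)$. Hence $R$ is regular for a large enough $K$.

Finally, cut off $\psi$ in the same way and extend it periodically. By oddness, its Fourier series has the form $\sum c_{a,a'}\sin(a\cdot\mathbf g)\sin(a'\cdot\mathbf h)$. By smoothness, $\sum|c_{a,a'}|(1+\|a\|)^2(1+\|a'\|)^2<\infty$. The entrywise maps $\sin(a\cdot\mathbf g_i)/(1+\|a\|)^2$ are regular and bounded, so the update has the required form. ∎

### A.3 Proof of Lemma 4.2

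The cap is the Euclidean projection onto a convex set, so it is 1-Lipschitz. We may therefore assume $\|B\|_{\rm op},\|B'\|_{\rm op}\le\Lambda$.

(a) By induction along the rule, $u$ is odd and $C$-Lipschitz in $\omega$. It has mean zero, so the Poincaré inequality gives $\mathbb E\langle a,u\rangle^2\le C\|a\|^2$ for every vector $a$. In particular, for every fixed matrix $Y$,
$$\mathbb E\|Yu\|^2\le C\|Y\|^2. \tag{5}$$

(b) We use induction again. Regular maps are Lipschitz. For a product, write
$$B^lu(B)-B'^lu(B')=(B^l-B'^l)u(B)+B'^l\big(u(B)-u(B')\big).$$
Bound the first term by (5) for the first claim, and by $\|u\|\le K\sqrt k$ for the second.

For (c) and (d), the triangle inequality reduces us to one term $k^{-1}uu'^\top$. Write $\delta u=u(B)-u(B')$, and define $\delta u'$ likewise.

(c) The nuclear norm of this term is at most $K^2$. Its restricted difference has norm at most $k^{-1}K\sqrt\nu\,(\|\delta u\|+\|\delta u'\|)$. Now apply (b).

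(d) By (a) and Cauchy–Schwarz, $\|\mathbb E\,uu'^\top\|_{\rm op}\le C$. For a fixed matrix $Y$, the change in $\mathbb E\,u^\top Yu'$ between $B'$ and $B$ is
$$\mathbb E\big[\delta u^\top Yu'(B)+u(B')^\top Y\,\delta u'\big].$$
By (5) and (b), this is at most $C\|Y\|\|B-B'\|$ in absolute value. Lastly, $\|\nabla_\omega(u^\top Yu')\|\le C(\|Yu'\|+\|Y^\top u\|)$. The Poincaré inequality and (5) give the variance bound. ∎

### A.4 Proof of Lemma 4.3

(a) Fix a layer $l$ and suppose $v_{t-1}^l>0$. Let $G^-$ be $G$ with layer $l$ set to zero. Since $G^-$ is independent of $G^l$, Lemma 4.2(d) gives
$$k\,v_{t-1}^l|b_t^l|=\big|\mathbb E\langle M_t(G)^l-M_t(G^-)^l,G^l\rangle\big|\le C\,\mathbb E\|G^l\|^2=Ck\,v^l_{t-1}.$$
So $|b_t|\le C$. As $\rho$ is small, $v_t>0$ and $0<r_{s,t}\le e^{C\tau}$.

The nuclear norm bound gives $D_t\le K^6$ and $|b_t|v_{t-1}\le2K^3\sqrt{v_{t-1}}$. Hence $1+v_t\le(1+7K^6\rho)(1+v_{t-1})$, and so $v_t\le\bar v$.

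(b) By Jensen's inequality and Lemma 4.2(d),
$$\|\bar M(X)-\bar M(X')\|_\circ^2\le\mathbb E\|M(PX)-M(PX')\|_\circ^2\le C\|X-X'\|_\circ^2 .$$
Similarly, $\|\bar M(X)\|_\circ\le C$. Lemma 4.2(c) with $\nu=k$ gives
$$\mathbb E\|\Delta_t(A)-\Delta_t(A')\|^2\le\frac Ck\,\mathbb E\|P_t(A-A')\|^2=C\rho\|A-A'\|^2,$$
and centering does not increase the left side.

(c) Write $A_t-A_s=\sum_jZ_j(A_{j-1})+\rho\sum_j\bar M_j(A_{j-1})$. The first sum is a martingale, and $\mathbb E\|Z_j\|_\circ^2\le C\rho$. The second term has $\|\cdot\|_\circ$ at most $C\rho(t-s)$. This proves the first claim.

The second claim follows from the first up to the end of the $m$ tasks. After that, (b) shows that each task multiplies the mean squared distance by at most $1+C\rho$. ∎

### A.5 Proof of Lemma 4.4

Fix a layer and let $X=A_t^l-A_0^l$. Let $I$ be either the set of all rows, with weight $\gamma_I=\sqrt\alpha$, or a single row, with weight $\gamma_I=1$. Define column sets $J$ and weights $\gamma_J$ in the same way.

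Condition on the past and consider the increment $Y=\gamma_I\gamma_J\,\Delta_j^l[I,J]$. Let $\mathcal R$ and $\mathcal C$ be the active rows and columns of task $j$, which are independent. Signals are bounded, and both $\gamma_I^2|I\cap\mathcal R|$ and $\gamma_J^2|J\cap\mathcal C|$ are at most $\varepsilon k$. So $\|Y\|_{\rm op}\le C\varepsilon$.

Let $x,x'$ be unit vectors supported on $I,J$. Then $\gamma_I\mathbb E\|x_{\mathcal R}\|\le\alpha$, and likewise for $x'$. Lemma 4.2(a,d) gives
$$|x^\top\mathbb E[Y]\,x'|\le\frac Ck\gamma_I\gamma_J\,\mathbb E\|x_{\mathcal R}\|\,\mathbb E\|x'_{\mathcal C}\|\le C\rho,$$
$$\mathbb E\|Y^\top x\|^2\le\frac C{k^2}\gamma_J^2\,\mathbb E\|x_{\mathcal R}\|^2\,\mathbb E|J\cap\mathcal C|\le C\rho .$$
The same bound holds for $\mathbb E\|Yx'\|^2$. By matrix Freedman and a union bound, with probability at least $1-W^{-8}$,
$$\max_{I,J}\gamma_I\gamma_J\|X[I,J]\|_{\rm op}\le C\log W\,(\sqrt{\rho t}+\varepsilon). \tag{6}$$

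Now let $X'$ be any fixed matrix with $W$ rows and at most $W$ columns. Apply matrix Chernoff to the outer products of its rows. With probability at least $1-W^{-9}$, the submatrix on $k$ random rows has operator norm at most $C\sqrt{\log W}\max_I\gamma_I\|X'[I,:]\|_{\rm op}$.

Apply this with the rows of $P$ to each of the $W+1$ matrices $X[:,J]$. Then apply it with the columns of $P$. This bounds layer $l$ of $P(A_t-A_0)$ by $C\log W$ times (6). A union bound over layers and the Gaussian bound for $PA_0$ finish the proof. ∎

### A.6 Proof of Lemma 4.5

Drop the index $t$. We treat two maps together: $\varphi(B)=M(B)-bB$, whose mask average is $\mathcal N$, and $\varphi=V$.

*Step 1: reduction to side $n$.* A mask of size $k$ can be drawn inside a mask of size $n$. Hence
$$\bar\varphi(A)_e=\mathbb E_Q\big[(Q^*\bar\varphi(QA))_e\mid e\in Q\big].$$
The functions $y^2$ and $(\sqrt y-\sqrt D)^2$ are convex. By Jensen's inequality, it suffices to prove the bound with $QA$ and $n$ in place of $A$ and $W$.

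*Step 2: reduction to $G$.* Replacing $QA$ by $G$ costs $C\zeta$ and a factor of two. For the first term this follows from Lemma 4.3(a,b).

For the second term, $\sqrt{\bar V(X)_e}$ is the $L^2$ norm, given $e\in P$, of entry $e$ of $kP^*(\Psi-\mathbb E_\omega\Psi)(PX)$. The triangle inequality and Lemma 4.2(c) give
$$\frac1{n^2}\sum_e\Big(\sqrt{\bar V(X)_e}-\sqrt{\bar V(X')_e}\Big)^2\le\mathbb E\|\Psi(PX)-\Psi(PX')\|^2\le C\|X-X'\|_\circ^2 .$$

*Step 3: reduction to one weight.* Fix $e$ in layer $l$, and draw $P$ conditionally on $e\in P$. Let $Y_P=(P^*\varphi(PG))_e$. Take its orthogonal Hoeffding decomposition $Y_P=\sum_{\mathcal S}Y_{P,\mathcal S}$ in the independent entries of $G$, indexed by sets $\mathcal S$ of positions.

The term $Y_{P,\mathcal S}$ vanishes unless all of $\mathcal S$ lies in $P$. If $\mathcal S\not\subseteq\{e\}$, this requires a further neuron to be selected, which has probability at most $k/n$. For such $\mathcal S$, Cauchy–Schwarz gives
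$$\mathbb E_G(\mathbb E_PY_{P,\mathcal S})^2\le\frac kn\,\mathbb E_P\mathbb E_GY_{P,\mathcal S}^2 .$$
Summing over these $\mathcal S$,
$$\mathbb E\big(\bar\varphi(G)_e-\mathbb E[\bar\varphi(G)_e\mid G_e]\big)^2\le\frac kn\cdot\frac{\mathbb E\|\varphi(B)^l\|^2}{k^2}, \tag{7}$$
where $B$ has side $k$ and the same entry variances as $G$. The right side is at most $C\kappa/k$ for the first map and $C\kappa$ for the second.

*Step 4: dependence on one weight.* We have
$$\mu(y):=\mathbb E[\bar M(G)_e\mid G_e=y]=\frac1{k^2}\sum_{e'\text{ in layer }l}\mathbb E[M(B)_{e'}\mid B_{e'}=y],$$
and the same formula holds for $V$.

Fix $e'$, and let $B^-$ be $B$ with that entry set to zero. Outside an event of probability $Ce^{-k/C}$, we have $\|B^-\|_{\rm op}\le\Lambda-1$. The cap is then inactive for $|y|\le1$.

In that range, the first two $y$-derivatives of every vector in the rule have norm at most $C$. This follows by induction along the rule. If $E$ is the matrix unit at $e'$ and $u$ is a signal, then
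$$\partial(B^lu)=Eu+B^l\partial u,\qquad\partial^2(B^lu)=2E\,\partial u+B^l\partial^2u,\qquad\|Eu\|\le K.$$
Transposes are similar, and the chain rule handles regular maps.

So $M(B)_{e'}$ and $V(B)_{e'}$ have two bounded derivatives in that range. They are also bounded by $C$ for all $B$. Taylor's theorem at $y=0$ shows that, for all real $y$:

- $\mu(y)$ is within $C(y^2+1/k)$ of an affine function;
- $\mathbb E[\bar V(G)_e\mid G_e=y]$ is within $C(|y|+1/k)$ of a constant.

By Lemma 4.2(d) and (1),
$$\mathbb E\mu(G_e)=k^{-2}\,\mathbf 1^\top\mathbb EM(B)^l\,\mathbf 1=O(1/k),\qquad\mathbb E[\mu(G_e)G_e]=b^l\,\mathbb EG_e^2 .$$
The best affine approximation to $\mu$ in $L^2$ is therefore $b^ly+O(1/k)$. Since $\mathbb EG_e^4\le C/k^2$, we get $\mathbb E(\mu(G_e)-b^lG_e)^2\le C/k^2$. With (7), this gives $\mathbb E\|\mathcal N(G)\|_\circ^2\le C\kappa$.

Similarly, $\mathbb E\bar V(G)_e=D^l-k^{-2}\mathbb E\|M(B)^l\|^2=D^l+O(1/k)$. With (7), this gives $\mathbb E(\bar V(G)_e-D^l)^2\le C\kappa$. The inequality $(\sqrt y-\sqrt D)^2\le|y-D|$ finishes the proof. ∎

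### A.7 Proof of Lemma 4.6

Write $\sqrt k\,S=\sum_j\xi_j\in\mathbb R^m$, where $m=Ln^2$. The $\xi_j$ are independent, and each is centered given $P_j$. Let $\Sigma$ be the diagonal part of the covariance of their sum. Its entries are $\rho\sum_jr_j^2(Q\bar V_j(A))_e$, which are at most $C$.

*Off-diagonal covariance.* Let $c_P$ be the covariance matrix of $P^*\Psi_j(PA,\omega)$ given $P$. By Lemma 4.2(d), its row $e$ has norm at most $Ck^{-2}\mathbf 1\{e\in P\}$. For $e\ne e'$, the entry $c_P(e,e')$ vanishes outside an event of probability at most $\alpha^3$. Cauchy–Schwarz gives
$$\sum_{e'\ne e}\mathrm{Cov}(\xi_j)_{ee'}^2\le Ck^2\alpha^3\,\mathbb E\sum_{e'}c_P(e,e')^2\le\frac{C\alpha^5}{k^2}=C\alpha\rho^2 .$$
There are at most $1/\rho$ tasks, so $\big\|\sum_j\mathrm{Cov}(\xi_j)-\Sigma\big\|^2\le Cm\alpha$.

*A Stein kernel.* Let $\mathcal J_j$ be the Jacobian of $\xi_j$ with respect to its key $\omega$. Take $y$ uniform on $[0,1]$ and form $\omega_y$ as in A.1, independently for each $j$. By the covariance identity,
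$$\mathcal T_j=\mathcal J_j(\omega_y)\,\mathcal J_j(\omega)^\top$$
is a Stein kernel for $\xi_j$, and its mean is $\mathrm{Cov}(\xi_j)$. By independence, $\mathcal T=\sum_j\mathcal T_j$ is a Stein kernel for the sum.

Let $\nu_l$ count the neurons of layer $l$ that are selected by both $P_j$ and $Q$. Signals are bounded and $C$-Lipschitz in $\omega$, so the product rule gives
$$\|\mathcal J_j\|^2\le\frac Ck\sum_{l=1}^L\nu_l\nu_{l-1},\qquad\|\mathcal J_j\|_{\rm op}^2\le\frac Ck\sum_{l=0}^L\nu_l .$$
The $\nu_l$ are independent, with mean $\alpha n$ and second moment at most $\alpha n(1+\alpha n)$. Thus
$$\mathbb E\|\mathcal T-\mathbb E\mathcal T\|^2\le\sum_j\mathbb E\|\mathcal T_j\|^2\le\frac{C(\alpha n)^2(1+\alpha n)}{\rho k^2}=Cn^2\Big(\frac1k+\frac nW\Big).$$
Together with the off-diagonal bound, this gives $\mathbb E\|\mathcal T-\Sigma\|^2\le Cm\kappa$.

*The coupling.* Add independent $N(0,\varsigma I)$ noise, where $\varsigma=\kappa^{1/3}$. The noisy sum has a density, and $\mathcal T+\varsigma I$ is a Stein kernel for it. Multiply by $(\Sigma+\varsigma I)^{-1/2}$, apply the Stein bound, and transform back. This couples the noisy sum to $N(0,\Sigma+\varsigma I)$ at mean squared distance at most $Cm\kappa/\varsigma^2$.

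Removing the noise on both sides costs $Cm\varsigma$. Dividing by $n^2$ proves the lemma. ∎

### A.8 Proof of Proposition 4.7

Let $\delta=\kappa^{1/6}$. Split $[0,t]$ into at most $C/\delta$ intervals of at most $\delta/\rho$ tasks, with $s$ among the endpoints. At each endpoint $a$ we construct an array $H_a$ of side $n$ that is distributed as $G_{v_a}$. We start from $H_0=QA_0$ and write $\zeta_a=\mathbb E\|QA_a-H_a\|_\circ^2$.

Let $a<a'$ be consecutive endpoints. By *the past* we mean $Q$, $A_0$, the tasks up to $a$, and the auxiliary randomness used so far.

For $a<j\le a'$ we have $|v_{j-1}-v_a|\le C\delta$. So $H_a$ can be rescaled to have the law of $G_{v_{j-1}}$ at mean squared cost $C\delta$. Lemma 4.5 then bounds both of its error terms, for task $j$ at $A_a$, by $C(\zeta_a+\delta)$.

Apply (4) on $(a,a']$ and restrict to $Q$. Restriction preserves $\mathbb E\|\cdot\|_\circ^2$ for functions of the stream, because $Q$ is independent of it. By Lemma 4.3, the residual drift term has mean square at most $C\delta^2(\zeta_a+\delta)$.

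In the noise term we make four replacements, with costs measured in $\mathbb E\|\cdot\|_\circ^2$.

1. Replace $Z_j(A_{j-1})$ by $Z_j(A_a)$. The differences are martingale increments, so Lemma 4.3(b,c) bounds the cost by $C\delta^2$.
2. From each $Z_j(A_a)$, remove $P_j^*M_j(P_jA_a)/k-\rho\bar M_j(A_a)$. Given the past, these terms are independent and centered, each of mean square at most $C\rho/k$. The cost is at most $C/k\le C\delta^2$.
3. What remains is the array $S$ of Lemma 4.6. Given the past, replace it by $\Gamma$, using fresh auxiliary randomness. The cost is at most $C\kappa^{1/3}=C\delta^2$.
4. Write $\Gamma$ as an entrywise multiple of a standard Gaussian array, and change the variances to $\sigma^2_{a,a'}/k$. The triangle inequality in $\ell_2$ gives
$$\Big(\sqrt{\rho\textstyle\sum_jr_{j,a'}^2\bar V_j(A_a)_e}-\sqrt{\rho\textstyle\sum_jr_{j,a'}^2D_j}\Big)^2\le C\rho\sum_j\Big(\sqrt{\bar V_j(A_a)_e}-\sqrt{D_j}\Big)^2 .$$
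So the cost is at most $C\delta(\zeta_a+\delta)$.

Call the result $\Gamma'$. Given the past, it is distributed as $G_{\sigma^2_{a,a'}}$. Set $H_{a'}=r_{a,a'}H_a+\Gamma'$.

The total replacement error is centered given the past. It is therefore orthogonal to $r_{a,a'}(QA_a-H_a)$. We add the drift term using $\|X+Y\|^2\le(1+\delta)\|X\|^2+(1+1/\delta)\|Y\|^2$, and obtain
$$\zeta_{a'}\le(1+C\delta)\zeta_a+C\delta^2 .$$
Hence $\zeta_a\le C\delta$ at every endpoint.

By (2), the pair $(H_s,H_t)$ has the required Gaussian law. Restricting to an independent mask of size $k$ inside $Q$ proves the first claim. The bound on $\zeta$ with $t-1$ as the final time, together with Lemma 4.5, proves the second. ∎

### A.9 Proof of Theorem 4.1

Under the hypotheses of (iii), Lemma 4.4 gives $\|P_tA_{t-1}\|_{\rm op}\le\Lambda$ except with probability $2W^{-6}$. A union bound over the $T\le W^2$ tasks shows that the cap never acts, with the stated probability. Outputs are bounded, so (i) and (ii) transfer to the uncapped stream. It remains to prove (i) and (ii).

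**Step 1: a test network.** Let $\Lambda'=C\log^2W$ exceed the bound in Lemma 4.4, and let $\Pi'$ cap singular values at $\Lambda'$. For arrays $B,B'$ of side $k$, define
$$\Phi_{s,t}(B,B',\omega)=f\big(x_s;\ \Pi'B'+r_{s,t}\Psi_s(B,\omega),\ \theta_s(B,\omega)\big).$$
The activations $\hat h^l$ of this network have bounded entries and are odd in $\omega$. The map $(u,u',h)\mapsto k^{-1}u\langle u',h\rangle$ is Lipschitz on vectors with bounded entries. So the inductions in Lemma 4.2(a,b) extend to these activations, with constants polynomial in $\Lambda'$. They give
$$\mathbb E_\omega\,\hat h^l(\hat h^l)^\top\preceq\lambda I, \tag{8}$$
$$\mathbb E_\omega|\Phi(B,B',\omega)-\Phi(\tilde B,\tilde B',\omega)|^2\le\lambda\big(\|B-\tilde B\|_\circ^2+\|B'-\tilde B'\|_\circ^2\big). \tag{9}$$
They also show that $\Phi$ is $\lambda$-Lipschitz in $(B,B')$ and $\lambda k^{-1/2}$-Lipschitz in $\omega$.

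Take $G$ and $G'$ as in (3). The cap $\Pi'$ changes $r_{s,t}G+G'$ with probability at most $Ce^{-k/C}$. The Poincaré inequality therefore gives
$$\mathbb E\big|\Phi_{s,t}(G,\,r_{s,t}G+G',\,\omega)-F_{s,t}(x_s)\big|\le\lambda k^{-1/2}. \tag{10}$$

Let $B=P_sA_{s-1}$, which is independent of $\omega_s$. By Lemma 4.4, $f_{s,s}(x_s)=\Phi_{s,s}(B,B,\omega_s)$ except with probability $2W^{-6}$. Proposition 4.7, (9) and (10) now prove (i).

**Step 2: resampling an interval.** Let $\delta=\kappa^{1/12}=\varepsilon^{1/24}$. Split the tasks into at most $C/\delta$ intervals of length at most $\delta/\rho$, and fix one interval $(a,a']$. Let $A'$ be the stream in which all masks and keys of this interval are resampled. For $a<s\le a'$, put
$$\hat f_s=\Phi_{s,T}(P_sA_a,\,P_sA'_T,\,\omega_s),$$
and let $\hat h^l_s$ be the corresponding activations.

The stream $A'$ has the law of $A$ and is independent of $(P_s,\omega_s)$. Also $A'_a=A_a$. Apply Proposition 4.7 to $A'$ at the times $s-1$ and $T$. Replacing $A'_{s-1}$ by $A_a$ costs $C\delta$, by Lemma 4.3(c). Replacing $(r_{s-1,T},\sigma^2_{s-1,T})$ by $(r_{s,T},\sigma^2_{s,T})$ costs $C\rho$. Then (9) and (10) give
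$$\mathbb E|\hat f_s-F_{s,T}(x_s)|\le\lambda\sqrt\delta . \tag{11}$$

**Step 3: resampling one task.** Let
$$\mathcal E=\rho\sum_{j\le T}r_{j,T}\,\mathcal N_j(A_{j-1}).$$
Proposition 4.7 gives $\mathbb E\|\mathcal E\|_\circ^2\le C\delta^2$. A superscript $(s)$ will refer to the stream in which only task $s$ is resampled. By Lemma 4.3(c) with $m=1$,
$$\mathbb E\|A_j-A_j^{(s)}\|^2\le C\quad\text{for all }j. \tag{12}$$

Subtracting (4) for the two streams gives
$$O_s:=P_sA_T-\big[P_sA'_T+r_{s,T}\Psi_s(P_sA_a,\omega_s)\big]=P_s\mathcal E+P_sX_s+R_s, \tag{13}$$
where $X_s=A_T^{(s)}-\mathcal E^{(s)}-A'_T$ and
$$\begin{aligned}R_s={}&r_{s,T}\big[\Psi_s(P_sA_{s-1},\omega_s)-\Psi_s(P_sA_a,\omega_s)\big]-r_{s,T}P_s\Delta_s^{(s)}(A_{s-1})\\&+\sum_{s<j\le T}r_{j,T}P_s\big[Z_j(A_{j-1})-Z_j(A^{(s)}_{j-1})\big].\end{aligned}$$

We claim that $\mathbb E\|R_s\|^2\le C\delta$. The first term of $R_s$ contributes at most $C\delta$, by Lemmas 4.2(c) and 4.3(c). The second contributes at most $C\alpha^2$, because $P_s$ is independent of the resampled update.

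The third term is a martingale. Let $\nu$ count the neurons shared by $P_j$ and $P_s$. For every position $e$,
$$\mathbb E\big[\nu\,\mathbf 1\{e\in P_j\}\mid P_s\big]\le C\alpha^2(1+\alpha k).$$
By Lemma 4.2(c) and (12), the $j$th increment has mean square at most
$$\frac C{k^2}\,\mathbb E\Big[\nu\,\|P_j(A_{j-1}-A_{j-1}^{(s)})\|^2\Big]\le\frac{C\alpha^2(1+\alpha k)}{k^2}=C\rho\varepsilon .$$
Summing over $j$ gives $C\varepsilon\le C\delta$, which proves the claim.

**Step 4: the errors barely affect the features.** For an array $Y$ of side $k$, let
$$\mathcal L_s(Y)=\frac1k\sum_{l=1}^L\|Y^l\hat h_s^{l-1}\|^2 .$$
We bound this for the three terms of (13).

Activations are bounded, so $\mathbb E\mathcal L_s(R_s)\le C\,\mathbb E\|R_s\|^2\le C\delta$.

The triple $(X_s,A_a,A'_T)$ is independent of $(P_s,\omega_s)$. By (8) and Lemma 4.3(c),
$$\mathbb E\mathcal L_s(P_sX_s)\le\lambda\,\mathbb E\|X_s\|_\circ^2\le\lambda\delta .$$

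The array $\mathcal E$ may depend on every task, so we treat the whole interval at once. Let $\tilde h_s^{l-1}\in\mathbb R^W$ be $\hat h_s^{l-1}$ padded with zeros. For a neuron $i$ in layer $l$, define
$$\Xi_{l,i}=\sum_{a<s\le a'}\mathbf 1\{P_s\text{ selects }i\}\ \tilde h_s^{l-1}(\tilde h_s^{l-1})^\top .$$
Given $(A_a,A'_T)$, the summands are independent and have operator norm at most $Ck$. By (8), each has mean at most $\lambda\alpha^2I$. The sum therefore has mean at most $\lambda\alpha^2\rho^{-1}I=\lambda kI$.

By matrix Chernoff, there is an event $\Omega$ of probability at least $1-W^{-6}$ on which $\|\Xi_{l,i}\|_{\rm op}\le\lambda k$ for all $l$, all $i$ and all intervals. Write $\mathcal E^l_i$ for row $i$ of $\mathcal E^l$. On $\Omega$,
$$\rho\sum_{a<s\le a'}\mathcal L_s(P_s\mathcal E)=\frac\rho k\sum_{l,i}\langle\mathcal E_i^l,\Xi_{l,i}\,\mathcal E_i^l\rangle\le\lambda\|\mathcal E\|_\circ^2 .$$
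The right side has mean at most $\lambda\delta^2$, and there are at most $C/\delta$ intervals. Combining the three terms,
$$\rho\sum_{s\le T}\mathbb E\big[\mathbf 1_\Omega\,\mathcal L_s(O_s)\big]\le\lambda\delta. \tag{14}$$

**Step 5: the forward pass.** Let $y\ge1$. Apply Lemma 4.4 to $A'$ and to $A^{(s)}$, and apply Markov's inequality to (12). Outside an event of probability $C(y^{-2}+W^{-6})$, the event $\Omega$ holds and
$$\|P_sA'_T\|_{\rm op}\le\Lambda',\qquad\|P_sA_T\|_{\rm op}\le\Lambda'+y.$$
In that case $O_s$ is exactly the difference between the weights of the true network and those of the test network. The true activations $h^l$ satisfy
$$\|h^l-\hat h^l_s\|\le C(\Lambda'+y)\|h^{l-1}-\hat h_s^{l-1}\|+C\|O_s^l\hat h_s^{l-1}\| .$$
Iterating over the layers,
$$|f_{s,T}(x_s)-\hat f_s|\le\lambda y^L\Big(\mathcal L_s(O_s)^{1/2}+k^{-1/2}\big\|\theta_s(P_sA_{s-1},\omega_s)-\theta_s(P_sA_a,\omega_s)\big\|\Big).$$
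The last term in the parentheses has mean square at most $C\delta$, by Lemmas 4.2(b) and 4.3(c).

Outputs are bounded, so (11), (14) and Cauchy–Schwarz give
$$\rho\sum_{s\le T}\mathbb E|f_{s,T}(x_s)-F_{s,T}(x_s)|\le\lambda y^L\sqrt\delta+Cy^{-2}+CW^{-6}.$$
With $y=\delta^{-1/(2L+4)}$, the right side is at most $\lambda\delta^{1/(L+2)}=\lambda\varepsilon^{1/(24(L+2))}$. This proves (ii). ∎

### A.10 Proof of Corollary 4.8

Write $r=r_{s,t}$ and $\sigma^2=\sigma^2_{s,t}$. By Lemma 4.3(a), both $|r-1|$ and $\sigma^2$ are at most $C\rho(t-s)$ in every layer. Let $B=G+\Psi_s(G,\omega)$ as in (3), and interpolate by
$$B_y=(1+y(r-1))B+\sqrt y\,G',\qquad0\le y\le1.$$
Gaussian integration by parts in $G'$ gives
$$\frac{d}{dy}\mathbb Ef(x;B_y,\theta_s)=\mathbb E\langle\nabla f,(r-1)B\rangle+\sum_l\frac{(\sigma^2)^l}{2k}\,\mathbb E\Big[\|h^{l-1}\|^2\,\mathrm{tr}\,\nabla^2_{z^l}f\Big].$$

The chain rule gives $\nabla_{B^l}f=(\nabla_{z^l}f)(h^{l-1})^\top$ and
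$$\mathrm{tr}\,\nabla_{z^l}^2f=\sum_{m\ge l}\sum_i\frac{\partial f}{\partial h_i^m}\,\phi''(z_i^m)\,\|\nabla_{z^l}z_i^m\|^2 .$$
Each of $\sqrt k\,\|\nabla_{z^l}f\|$, $\sqrt k\,\|\nabla_{h^m}f\|$ and $\|\nabla_{z^l}z_i^m\|$ is bounded by a polynomial in $\|B_y\|_{\rm op}$. The same is therefore true of the trace and of the nuclear norm of $\nabla_{B^l}f$.

All moments of $\|B\|_{\rm op}$ and $\|B_y\|_{\rm op}$ are bounded uniformly in $k$. So the derivative is at most $C\rho(t-s)$ in absolute value, which proves the first claim. The second follows from Theorem 4.1(i,ii) and the triangle inequality. ∎
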